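\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.15in,8.25in}]{geometry}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\STAT}{\mathrm{STAT}(p,q)}
\newcommand{\LOC}{\mathrm{LOC}(p,q)}

\begin{document}

\title{\bf Hardness of descent for\\ $\ell_p$-$\ell_q$ minimization with $q\neq 2$}
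\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Descent algorithms for $\ell_p$-$\ell_q$ minimization ($0<p<1\le q<\infty$) turn a starting point into an approximate stationary point whose objective value is no larger. We show that this task is hard whenever $q\neq2$. The exponents are fixed rational numbers, and the data, the starting point and the tolerance are given in binary. For $1\le q<2$ and for $q\ge3$ the task is PLS-complete. In these ranges we also construct instances of size $L$ on which the proximally linearized support shrinking algorithm needs at least $2^{L^c}$ iterations, for a constant $c>0$ and every choice of its parameters. For $2<q<3$ the task is UEOPL-hard, and it is PLS-hard if a local minimizer is to be approximated.

\medskip
\noindent\textbf{Keywords.} non-Lipschitz optimization, sparse reconstruction, support shrinking, stationary point, polynomial local search

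\medskip
\noindent\textbf{Mathematics subject classification (2020).} 90C26, 90C60, 68Q17, 65K05

\section{Introduction}

A standard model for recovering a sparse signal from measurements $\bfy\approx\bfA\bfx$ is
\begin{equation}\label{eq:model}
\min_{\bfx\in\bbR^{\mathsf N}}\ \calE(\bfx):=\|\bfx\|_p^p+\frac1{q\alpha}\|\bfA\bfx-\bfy\|_q^q ,
\end{equation}
where $0<p<1\le q<\infty$ and $\alpha>0$. The exponent $q$ reflects the noise. Gaussian noise leads to $q=2$, heavier tails to $q<2$, and lighter tails to $q>2$. Global minimization of \eqref{eq:model} is strongly NP-hard for all these exponents \cite{CGWY}, so algorithms aim at less. The iterative support shrinking algorithm with proximal linearization of Liu, Zhao and Wu \cite{LZW} covers the whole range of $(p,q)$. It never increases $\calE$, and it converges to a stationary point.

Both parts of this guarantee matter, because $\bfx=0$ is always a local minimizer of \eqref{eq:model}. What one wants is a stationary point, or a local minimizer, that is at least as good as a given initial estimate. We ask whether such a point can be approximated in polynomial time. Three lines of work bear on this question.

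The first line bounds the number of iterations by a power of the inverse tolerance $1/\ve$. For smooth fidelity terms, smoothing and interior point methods reach scaled stationary points in $O(\ve^{-2})$ or $O(\ve^{-3/2})$ steps \cite{BC,BCY}, and higher order models improve the exponent \cite{CTW}. Such bounds are exponential in the number of digits of $\ve$.

The second line uses special structure. For $\ell_p$ minimization under linear equations, every basic feasible solution is a local minimizer \cite{GJY}. For $q=2$ there are only finitely many local minimizers \cite{HLMY}, and Ge, He and He \cite{GHH} find an $\ve$-KKT point in $O(\log\ve^{-1})$ iterations from certain initial points. These results suggest that the cusp of $|t|^p$ may make local search easy, since an entry that reaches zero can stay there.

The third line proves hardness for other classes of functions. Finding a KKT point over a box is CLS-complete for functions given by circuits \cite{FGHS1}, for polynomials of degree five \cite{BR}, and for quadratics \cite{FGHS2}. Finding a stationary point of a general smooth function on an unbounded domain is PLS-complete \cite{HZ}. These results are the closest to ours, but they do not apply to \eqref{eq:model}. That model has no constraints, and its objective is a positive sum of two fixed powers of affine functions.

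In this paper, we answer the question negatively, under standard complexity assumptions, for all rational $p\in(0,1)$ and all rational $q\ge1$ other than $2$. We write $\STAT$ for the problem of approximating a nearly stationary point below the starting value, and $\LOC$ for the same problem with a local minimizer. The precise statements are in Definition~\ref{def:problems}. We prove the following.
\begin{enumerate}
\item If $1\le q<2$ or $q\ge3$, then $\STAT$ is PLS-complete and $\LOC$ is PLS-hard (Theorem~\ref{thm:pls}).
\item For the same $q$, there are instances of size $L$ on which every polygonal path in the initial level set needs $2^{L^c}$ segments to reach a solution. This bound is unconditional, and it applies to the linearized algorithms of \cite{LZW} (Theorem~\ref{thm:exp}).
\item If $2<q<3$, then $\STAT$ is UEOPL-hard and $\LOC$ is PLS-hard (Theorem~\ref{thm:window}).
\end{enumerate}
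Hence a polynomial time algorithm for $\STAT$, for a single pair with $q\ne2$, would solve parity games, simple stochastic games and P-matrix linear complementarity problems in polynomial time \cite{FGMS}. All of these are worst-case statements. The hard instances have exponentially large coefficients and exponentially small tolerances, and the starting point is part of the instance.

The proofs start from a one-variable identity. Suitable superpositions of shifted powers $|t-y|^e$, corrected by a quadratic, produce $|t|^3$ with a coefficient proportional to $1-\cos\pi e$. For $0<e<3$ this coefficient vanishes only at $e=2$. For $q\notin[2,3)$ we embed quartic polynomials in \eqref{eq:model} with exponential accuracy. For $2<q<3$ only polynomial relative accuracy is available to us, and we design a second reduction that tolerates such errors.

The paper is arranged as follows. Section~\ref{sec:pre} defines the problems. Section~\ref{sec:basic} builds the functions that the reductions need. Sections~\ref{sec:outer} and~\ref{sec:window} treat the two ranges of $q$, and Section~\ref{sec:con} concludes. Two routine arguments are in the appendix.

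\section{Some notations and preliminaries}\label{sec:pre}

The rational exponents $p$ and $q$ are fixed. We write $\|\cdot\|$ for the Euclidean norm, $t_\pm=\max\{\pm t,0\}$, and $\sgn0=1$. The $k$th derivative of $F$ in the direction $v$ is $D^kF[v]$, and $\partial$ is the limiting subdifferential. An \emph{instance} consists of rational $\bfA$, $\bfy$, $\alpha>0$, $\bfx^{(0)}$ and $\ve>0$, written in binary. Its level set is
\[
\calL=\{\bfx:\calE(\bfx)\le\calE(\bfx^{(0)})\}.
\]

\begin{definition}\label{def:problems}
$\STAT$ asks for a rational point within distance $\ve$ of some $\bfx\in\calL$ with $\dist(0,\partial\calE(\bfx))\le\ve$. $\LOC$ asks for a rational point within distance $\ve$ of a local minimizer of $\calE$ that lies in $\calL$.
\end{definition}

Both problems always have solutions, and a solution of the second solves the first. The class PLS \cite{JPY} consists of the search problems that reduce to local optimization over bit strings, with a cost and an improving step computable in polynomial time. We use the theorem of Sch\"affer and Yannakakis \cite{SY}: it is PLS-complete to find a cut in a graph with nonnegative integer weights that cannot be enlarged by moving one vertex. Moreover, there are graphs of size $L$ and initial cuts from which every improving sequence needs $2^{L^{\Omega(1)}}$ moves to reach such a cut. The class $\mathrm{UEOPL}\subseteq\mathrm{PLS}$ is recalled in the appendix.

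The letters $c,C$ denote positive constants depending only on $p,q$, unless stated otherwise. The letter $B$ denotes a computable bound $2^{\mathrm{poly}}$ in the input size, which may change from line to line. A parameter is \emph{large} or \emph{small} if it equals $2^{\pm\mathrm{poly}}$, with the polynomial chosen after all earlier quantities. An error is \emph{negligible} if such a choice makes it smaller than any prescribed $2^{-\mathrm{poly}}$. Each reduction makes a bounded number of successive choices, so all bit sizes remain polynomial.

A \emph{mixed sum} is a function
\[
H(X)=\mathrm{const}+\sum_iw_i|\ell_i(X)|^q+\sum_jv_j|m_j(X)|^p ,
\]
where $\ell_i,m_j$ are rational affine functions. The positive weights are at most $B$ and can be computed to any precision in polynomial time. We call $H$ \emph{regular} on a set if $\|X\|_\infty\le B$ and all $|m_j(X)|\ge1/2$ there. The next lemma lets us work with mixed sums.

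\begin{lemma}\label{lem:standard}
Let $X^0$ be rational, and let a mixed sum $H$ be regular on $\{H\le H(X^0)+\ve\}$. One can construct in polynomial time an instance with tolerance $\ve'$ and an affine map $\pi$, with $\pi(\bfx^{(0)})=X^0$ and Lipschitz constant at most $\ve/\ve'$. For every $\bfx\in\calL$ and $X=\pi(\bfx)$:
\begin{enumerate}
\item $H(X)\le H(X^0)+\ve$, and $\bfx$ has no zero entry;
\item if $\dist(0,\partial\calE(\bfx))\le\ve'$, then $\dist(0,\partial H(X))\le\ve$;
\item if $q>2$ and $\bfx$ is a local minimizer, then $\nabla^2H(X)\succeq-\ve I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the constant in $H$. Round $w_i^{1/q}$ and $v_j^{1/p}$ upward, with negligible error, to rationals $\hat w_i,\hat v_j$. For small $s$ and then large $M$, put
\[
\calE=\sum_i|s(X_i+2B)|^p+\sum_j|\hat v_j(m_j(X)+r_j)|^p+\sum_i|\hat w_i\ell_i(X)|^q+\sum_j|Mr_j|^q .
\]
Take the arguments of the $p$th powers as the entries of $\bfx$. This is an invertible affine change of the variables $(X,r)$, and it gives \eqref{eq:model} with $\alpha=1/q$. Let $\bfx^{(0)}$ correspond to $(X^0,0)$. Then $\calE(\bfx^{(0)})\le H(X^0)+\ve/2$, independently of $M$. By subadditivity of $|t|^p$,
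\[
\calE\ge H(X)+\sum_j\big(|Mr_j|^q-|\hat v_jr_j|^p\big)\ge H(X)-\ve/2 .
\]
On $\calL$ we also have $|Mr_j|^q\le\calE(\bfx^{(0)})$, so $r$ is negligible. Regularity now gives (i). With $r$ held fixed, the subgradients of $\calE$ in $X$ differ negligibly from those of $H$, and so do the Hessians if $q>2$. Taking $\ve'$ small gives the remaining claims.
\end{proof}

Appending zero columns to $\bfA$ makes the system underdetermined and does not affect the hardness results below.

\section{Motivation and the basic constructions}\label{sec:basic}

A pair of distant $p$th powers acts as a concave quadratic. It can cancel the quadratic part of a $q$th power and expose what remains. For $e>0$ we therefore define
\[
\omega_e(u)=|1+u|^e+|1-u|^e-2,\qquad\theta_e(u)=\omega_e(u)-e(e-1)u^2 .
\]
Near zero, $\theta_e(u)=2\binom e4u^4+O(u^6)$. Note that $\theta_2\equiv0$, so nothing remains when $q=2$. For $e\ne1$ put
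\begin{equation}\label{eq:phi}
\varphi_{e,r}(t)=\frac{r^2\omega_e(t/r)}{|e(e-1)|}=\sgn(e-1)\,t^2+\frac{r^2\theta_e(t/r)}{|e(e-1)|}.
\end{equation}
For $e\in\{p,q\}$ this is a mixed sum, and on bounded sets it differs from $\pm t^2$ by $O(r^{-2})$ in $C^2$. We also have
\begin{equation}\label{eq:pbounds}
|\theta_p(u)|\le C\min\{u^4,u^2\},\qquad\varphi_{p,r}(t)\ge-C\min\{t^2,r^2\}.
\end{equation}

\begin{proposition}\label{prop:theta}
The function $\theta_e$ has the following properties on $(0,\infty)$.
\begin{enumerate}
\item If $0<e<1$ or $2<e<3$, it is first negative and then positive. If $1<e<2$, it is positive on $(0,1]$ and changes sign once. If $e>3$, it is positive. If $e\in\{1,3\}$, it equals $2(u-1)_+^e$.
\item If $0<e<3$ and $e\ne2$, then $c_e(b):=\int_0^\infty\theta_e(u)u^{-b-1}du$ is positive for all $b$ close to $3$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) For $u\ne1$ we have $\theta_e''=e(e-1)g$, where $g(u)=(1+u)^{e-2}+|1-u|^{e-2}-2$. If $e<2$, then $g$ is positive on $(0,1)$ and decreases from $+\infty$ to $-2$ on $(1,\infty)$. If $2<e<3$, then $g$ is negative on $(0,1]$ and increases to $+\infty$ afterwards. If $e>3$, then $g>0$. Since $\theta_e$ is $C^1$ for $e>1$, these facts give the claims for such $e$. For $e<1$ they give $\theta_e<0$ on $(0,1]$, and $\theta_e$ increases to $+\infty$ on $[1,\infty)$. The cases $e=1,3$ are direct computations.

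(ii) The integral converges and is continuous in $b$ for $\max\{e,2\}<b<4$. Consider
\[
h(u)=u^{-4}\Big[(1+u)^e-1-eu-\tbinom e2u^2\Big]
\]
on the closed upper half-plane, with the principal branch. It is $o(1/|u|)$ at infinity and has at most a simple pole at $0$, with real residue. Its principal value integral over $\bbR$ is therefore purely imaginary. For $u<-1$ the real part of $(1+u)^e$ is $\cos(\pi e)|1+u|^e$. Taking real parts gives
\[
c_e(3)=(1-\cos\pi e)\int_1^\infty(u-1)^eu^{-4}\,du>0 .\qedhere
\]\end{proof}

Fix a rational $b\in(3,4)$ with $c_p(b)>0$, and also $c_q(b)>0$ if $2<q<3$.

An algorithm may jump anywhere in $\calL$, so Taylor expansions are not enough for a reduction. We need a quartic well that is a \emph{global} minimum.

\begin{lemma}\label{lem:well}
If $1<q<2$ or $q>3$, there is a finite positive combination $\Psi$ of functions $\omega_p(t/y)$ and $\omega_q(t/y)$, with rational data, such that $\Psi(t)=t^4+O(t^6)$ near zero and $\Psi(t)\ge c\min\{t^4,1\}$ on $\bbR$.
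\end{lemma}

\begin{proof}
Such combinations are even and analytic near zero, with rational Taylor coefficients. It suffices to obtain the lower bound and $\Psi=O(t^4)$, and then to normalize.

For $q>3$ take $\Psi=\omega_q+q(q-1)\varphi_{p,r}$. We have $\theta_q\ge c\min\{t^4,|t|^3\}$, while \eqref{eq:pbounds} gives $|\Psi-\theta_q|\le Cr^{-1}\min\{t^4,|t|^3\}$. A sufficiently big constant $r$ will do.

For $1<q<2$, $t>0$ and $Y>1$, let
\[
U(t)=\int_{1/Y}^Y\theta_q(t/y)y^2\,dy,\qquad V(t)=\int_{1/Y}^Y\theta_p(t/y)y^{b-1}dy .
\]
Proposition~\ref{prop:theta} implies
\[
I(s):=\int_0^s\theta_q(u)u^{-4}du\asymp\min\{s,1\},\qquad
J(s):=\int_s^\infty\theta_p(u)u^{-b-1}du\asymp\min\{1,s^{2-b}\}.
\]
Moreover, $U=t^3(I(tY)-I(t/Y))$ and $V=t^b(J(t/Y)-J(tY))$. For all sufficiently big $Y$, and with constants independent of $Y$, it follows that
\begin{align*}
U&\ge ct^3\min\{tY,1\},&|V|&\le Ct^b\min\{(tY)^{4-b},1\}&&(t\le1),\\
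V&\ge ct^b\min\{1,(Y/t)^{b-2}\},&|U|&\le Ct^3\min\{1,Y/t\}&&(t\ge1).
\end{align*}
Thus $|V|/U\le C\max\{t,1/Y\}^{b-3}$ in the first range, and $|U|/V\le C\min\{t,Y\}^{3-b}$ in the second. On compact subsets of $(0,\infty)$, the sum $U+V$ tends uniformly to $c_q(3)t^3+c_p(b)t^b>0$ as $Y\to\infty$. We can therefore fix $Y$ with $U+V\ge c\min\{t^4,t^2\}$.

The quotients $\theta_e(t/y)/\min\{t^4,t^2\}$, $e\in\{p,q\}$, extend continuously to $[0,\infty]\times[1/Y,Y]$. So the lower bound survives, with a smaller $c$, when the integrals are replaced by rational Riemann sums. The result has the form $\Sigma(t)+\kappa t^2=O(t^4)$, where $\Sigma$ is a combination of the required kind. Since $\Sigma=o(t^2)$ at infinity, $\kappa>0$.

Put $\Psi=\Sigma+\kappa\varphi_{q,r}$. For $|t|\le r$ we have $\varphi_{q,r}\ge t^2$ by Proposition~\ref{prop:theta}. For $|t|\ge r$ we have $\varphi_{q,r}\ge r^2$, and $\Sigma$ is bounded below. Again a sufficiently big constant $r$ will do.
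\end{proof}

We shall use two elementary decompositions, both computable over the rationals. By polarization, a cubic polynomial is a positive combination of cubes of linear forms, plus a quadratic. By diagonal dominance, a quadratic can be written as
\begin{equation}\label{eq:quad}
\mathrm{const}+\sum_iw_im_i(X)^2-\kappa\|X\|^2,\qquad w_i,\kappa>0,
\end{equation}
where the affine functions $m_i$ include all the coordinates.

For $2<q<3$, both $|t|^p$ and $|t|^q$ have negative fourth derivative away from zero, and no function $\Psi$ as above exists. The following lemma takes its place.

\begin{lemma}\label{lem:powers}
Let $2<q<3$ and $G(X)=\Pi(X)+\sum_iw_i|\ell_i(X)|^{e_i}$. Here $\Pi$ is a cubic polynomial, the $\ell_i$ are linear, $w_i>0$, $e_i\in\{3,b\}$, and all data are rational. Suppose that $|X_j|^b$ occurs for every $j$. In time polynomial in the size of $G$, in $1/\eta_0$ and in $\log(1/\ve)$, one can construct a mixed sum $H$ that is regular on $\{H\le H(0)+1\}$ and satisfies there
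\begin{equation}\label{eq:relative}
|D^k(H-G)(X)[v]|\le\eta_0\sum_iw_i|\ell_i(X)|^{e_i-k}|\ell_i(v)|^k+\ve\|v\|^k,\qquad k=1,2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $h$ be a sufficiently small constant multiple of $\eta_0\le1$. Put $y_j=(1+h)^j$, and let $R=y_J$ be large; $J$ is polynomially bounded. For $e\in\{3,b\}$ define
\[
\psi_e(t)=\frac{\log(1+h)}{c_q(e)}\sum_{|j|\le J}y_j^e\,\theta_q(t/y_j).
\]
The prefactor is needed only up to relative error $h$. For $t>0$ and $k\le2$, the sum in $\psi_e^{(k)}(t)/t^{e-k}$ is a Riemann sum, in the variable $\log u$, for $g_k(u)=\theta_q^{(k)}(u)u^{k-e}$. This function has bounded variation. Integration by parts gives $\int_0^\infty g_k\,du/u=c_q(e)$, $ec_q(e)$ and $e(e-1)c_q(e)$ for $k=0,1,2$. We bound the omitted terms $|j|>J$ by means of $|\theta_q^{(k)}(u)|\le C\min\{|u|^{4-k},|u|^{q-k}\}$, and obtain
\begin{equation}\label{eq:riemann}
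\big|\psi_e^{(k)}(t)-(|t|^e)^{(k)}\big|\le C\big(h|t|^{e-k}+R^{e-4}|t|^{4-k}+R^{q-e}|t|^{q-k}\big).
\end{equation}

Next we need global bounds. Let $\mu_e(t)=|t|^q\min\{|t|,R\}^{e-q}$. The same estimate on $\theta_q$ gives $|\psi_e|\le C\mu_e$. We claim that $\psi_b(t)\ge c\mu_b(t)$ for $t\ge1$. Let $u_0$ be the point where $\theta_q$ changes sign. If $t/R\le u_0$, the omitted terms $j>J$ are nonpositive, so $\psi_b(t)\ge t^b(1-Ch-CR^{q-b})$. Otherwise all retained terms are positive, and those with $R/4\le y_j\le R/2$ contribute at least $cR^{b-q}t^q$. This proves the claim.

In $G$, replace each $|\ell_i|^{e_i}$ by $\psi_{e_i}(\ell_i)$, and each cube $m^3$ in the decomposition of $\Pi$ by
\[
R^3\tbinom q3^{-1}\Big[|1+m/R|^q-1-qm/R-\tbinom q2(m/R)^2\Big].
\]
This expression has modulus at most $C\mu_3(m)$, and it equals $m^3+O(1/R)$ in $C^2$ on bounded sets. The resulting function $H_1$ satisfies
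\[
H_1(X)\ge B^{-1}\mu_b(\|X\|)-B\mu_3(\|X\|)-B,
\]
with $B$ independent of $R$. As $b>3$, we get $H_1\ge H_1(0)+2+\|X\|^q$ outside a ball whose radius does not depend on the large parameter $R$. On this ball, \eqref{eq:riemann} gives \eqref{eq:relative} for $H_1$ with $\ve/2$.

Finally, $H_1$ is a positive sum of $q$th powers plus a quadratic. Write the quadratic as in \eqref{eq:quad}, and replace $m_i^2$ by $\varphi_{q,r}(m_i)$ and $-X_j^2$ by $\varphi_{p,r}(X_j)$. Since $|\theta_p(u)|,|\theta_q(u)|\le C|u|^q$, the change is at most $Br^{2-q}(1+\|X\|^q)$ everywhere. It is negligible in $C^2$ on the ball. A large $r$ gives $H$.
\end{proof}

\section{Complexity analysis for $q<2$ and $q\ge3$}\label{sec:outer}

Consider a cut problem with total weight $W$, written as the minimization of $f(s)=\sum_{i<j}w_{ij}s_is_j$ over $s\in\{\pm1\}^n$. Let $s^0$ be an initial vertex of this cube. The multilinear function $f$ has saddle points that carry no information. We remove them by confining the level set to a neighborhood of a forest.

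Join each vertex that is not locally optimal to the vertex obtained by flipping its first improving coordinate. These edges form a forest, and each tree contains exactly one local optimum. Let $\gamma_i(s)=1$ if the edge at $s$ in direction $i$ belongs to the forest, and $\gamma_i(s)=0$ otherwise. Then $\gamma_i$ does not depend on $s_i$, and $|\partial_if(s)|\ge1$ when $\gamma_i(s)=1$.

Let $\lambda=1/(8W+8)$ and
\[
\sigma(t)=2\lambda^{-2}\big[(t-1+2\lambda)_+^2-2(t-1+\tfrac32\lambda)_+^2+(t-1+\lambda)_+^2\big].
\]
This $C^1$ function rises from $0$ to $1$ on $[1-2\lambda,1-\lambda]$ and is constant on either side. For $u\in\bbR^n$ and large $K$, define
\begin{gather*}
\chi_i(u)=\gamma_i(\sgn u)\prod_{j\ne i}\big(\sigma(u_j)+\sigma(-u_j)\big),\qquad
P_i(u)=(1-u_i^2)^2-\chi_i(u)(1-u_i^2)_+^2,\\
P=\sum_iP_i,\qquad\Phi=f+KP,\qquad\calT=\{\Phi\le\Phi(s^0)+1\}.
\end{gather*}
All these functions are $C^1$.

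\begin{lemma}\label{lem:forest}
We have $\Phi\ge-2W$. For $u\in\calT$ and $s=\sgn u$, we have $\|u\|_\infty<1+\lambda$, and:
\begin{enumerate}
\item if $|u_i|\le1-2\lambda$, then $\gamma_i(s)=1$ and $|u_j-s_j|<\lambda$ for all $j\ne i$;
\item if $\|\nabla\Phi(u)\|\le1/2$, then $\|u-s\|_\infty\le1/4$ and $s$ is locally optimal.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $P_i\ge(u_i^2-1)_+^2$, we have $\Phi\ge KP-W(1+\sqrt P)$. Hence $\Phi\ge-2W$, and $P<\lambda^2$ on $\calT$. It follows that $|u_j|<1+\lambda$ and that
\begin{equation}\label{eq:locked}
\chi_j(u)=0\ \Longrightarrow\ |u_j-s_j|<\lambda .
\end{equation}
If $|u_i|\le1-2\lambda$, then $\chi_j=0$ for $j\ne i$, and $\chi_i\ne0$ by \eqref{eq:locked}. This proves (i).

For (ii), note that $|\partial_if(u)-\partial_if(s)|\le1/4$ whenever $|u_j-s_j|\le2\lambda$ for all $j\ne i$. In the situation of (i) we have $\chi_i=1$ and $\sigma'(\pm u_i)=0$. Then $\partial_iP=0$ and $|\partial_i\Phi|\ge3/4$, which is excluded. Thus $\|u-s\|_\infty<2\lambda\le1/4$.

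Suppose that a forest edge enters $s$ in direction $j$, so that $s_j\partial_jf(u)\le-3/4$. If $|u_j|\le1$, then $s_j\partial_jP_j\le0$. Also $s_j\partial_jP_l\le0$ for $l\ne j$, because $\chi_l$ is nondecreasing in $|u_j|$. This contradicts the bound on $\nabla\Phi$, so $|u_j|>1$.

Now suppose that a forest edge leaves $s$ in direction $i$. Every $j\ne i$ has $|u_j|>1$ or $\gamma_j(s)=0$. In both cases $\partial_iP_j=0$, and $|u_j|>1-\lambda$ by \eqref{eq:locked}. Hence $\chi_i=1$ and $s_i\partial_iP_i\ge0$. This gives $s_i\partial_i\Phi\ge3/4$, a contradiction. So $s$ is locally optimal.
\end{proof}

\begin{definition}
Let $X=(u,z)$ and $X^0=(s^0,z^0)$. A function $F$ \emph{encodes} the cut problem if the following holds for a computable $\ve\ge2^{-\mathrm{poly}}$. Every $X$ with $F(X)\le F(X^0)+\ve$ has $\|X\|\le B$ and $u\in\calT$. If in addition $\dist(0,\partial F(X))\le\ve$, then $\|\nabla\Phi(u)\|\le1/2$.
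\end{definition}

\begin{lemma}\label{lem:quartic}
One can construct in polynomial time an encoding of the form
\begin{equation}\label{eq:quartic}
G(X)=\sum_iw_i\ell_i(X)^4-\kappa\|X\|^2,\qquad w_i,\kappa>0,
\end{equation}
where the linear parts of the affine functions $\ell_i$ include all the coordinates.
\end{lemma}

\begin{proof}
Consider circuits with gates $\ell^2$ and $\ell_+^2$, where $\ell$ is affine in the inputs and earlier gates, and with an affine output. Products are available by polarization. Such a circuit of polynomial size computes $\Phi$. Indeed, to obtain $\gamma_i$ we feed the numbers $\sigma(u_j+1/2)$, $j\ne i$, into a Boolean circuit with NAND gates $1-zz'$. These inputs are exact bits wherever the product in $\chi_i$ is nonzero, and the NAND gates preserve $[0,1]$. On a box $\|u\|_\infty\le B$, all gate values are thus at most $2^{\mathrm{poly}}$. Consequently, sufficiently small errors in the gates and their derivatives grow by at most a factor $2^{\mathrm{poly}}$ through the circuit.

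We remove the gates $\ell_+^2$ by the Newton--Schulz iteration $a_0(t)=t$, $a_{k+1}=(3a_k-a_k^3)/2$, which preserves $[-1,1]$. On $(0,1]$ each step multiplies $(1-a_k)/a_k$ by $(2-a_k-a_k^2)/(3-a_k^2)\le2/3$. Hence $t(1-a_k(t))\le(2/3)^k$. Since $a_k$ is increasing and concave there,
\[
0\le t^2a_k'(t)\le2t(1-a_k(t/2))\le4(2/3)^k .
\]
By oddness, $t^2(1+a_k(t))/2$ tends to $t_+^2$ geometrically in $C^1[-1,1]$. After rescaling, we get a circuit $z_k=\ell_k(u,z_1,\dots,z_{k-1})^2$ with values at most $2^{\mathrm{poly}}$. On any prescribed box $\|u\|_\infty\le B$, its output $\ell_{\rm out}$ differs negligibly from $\Phi$ in $C^1$.

With $\eta=1/(100n)$ and large $M$, put
\[
G_0(u,z)=M\sum_k(z_k-\ell_k^2)^2+(\ell_{\rm out}+2W+1)^2+\eta\|u\|^2 .
\]
Let $z^0$ be a rational approximation of the gate values at $s^0$, so accurate that $G_0(X^0)\le(\Phi(s^0)+2W+1)^2+1/10$. On $\{G_0\le G_0(X^0)+1\}$, the last term confines $u$ to a box that depends only on $n$ and $W$. We choose the circuit for this box, and then choose $M$. The residuals $r_k=z_k-\ell_k^2$ are negligible on this level set, so
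\[
(\Phi(u)+2W+1)^2\le(\Phi(s^0)+2W+1)^2+2 .
\]
Since $\Phi+2W+1\ge1$, this gives $u\in\calT$. The change of variables $(u,r)\mapsto(u,z)$ is triangular, with Jacobian of norm at most $B$. With $r$ fixed, the gradient of $G_0$ in $u$ is $2(\Phi+2W+1)\nabla\Phi+2\eta u$, up to a negligible error. Therefore $G_0$ is an encoding.

Now $G_0$ is $M\sum_k\ell_k^4$ plus a cubic polynomial. Replace each cube $m^3$ in the latter by $m^3+m^4/(4R)$, which is $(R+m)^4/(4R)$ minus a quadratic. Write the total quadratic part as in \eqref{eq:quad}, and replace each $m_i^2$ by
\[
m_i^2+\frac{m_i^4}{6R'^2}=\frac{(R'+m_i)^4+(R'-m_i)^4-2R'^4}{12R'^2}.
\]
These changes only increase the function. For large $R$ and then large $R'$, they are negligible in $C^1$ on the level set. Dropping the constant gives \eqref{eq:quartic}.
\end{proof}

\begin{lemma}\label{lem:encode}
If $1\le q<2$ or $q\ge3$, one can construct in polynomial time a mixed sum that encodes the cut problem and is regular on the corresponding level set.
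\end{lemma}

\begin{proof}
We start from \eqref{eq:quartic}. For the case $q\notin\{1,3\}$, take $\Psi$ from Lemma~\ref{lem:well} and put
\[
H(X)=\sum_iw_iR^4\Psi(\ell_i(X)/R)+\kappa\sum_j\varphi_{p,R}(X_j).
\]
With $t=\min\{\|X\|,R\}$, Lemma~\ref{lem:well} and \eqref{eq:pbounds} give $H\ge B^{-1}t^4-Bt^2-B$, where $B$ is independent of $R$. For large $R$, the set $\{H\le H(X^0)+1\}$ thus lies in a ball independent of $R$. There $H$ is regular and $H-G$ is negligible in $C^1$, which proves the lemma in this case.

For the case $q\in\{1,3\}$, we use a known polyhedral approximation of the square; see \cite{BN,Yar}. Given $|t_0|\le1$, impose $2|t_k|-1\le t_{k+1}\le1$ for $0\le k<m$, and let $T=\sum_{k=1}^m4^{-k}(2t_k+1)$. Summing the inequalities $4t_k^2\le(t_{k+1}+1)^2$ with weights $4^{-k-1}$ gives $t_0^2\le T+4^{-m}t_m^2$. Equality holds when all the lower constraints are tight. Hence the minimum of $T$ lies in $[t_0^2-4^{-m},t_0^2]$. A second copy, started from a variable in $[T_+,1]$, has its minimum in $[t_0^4-3\cdot4^{-m},t_0^4]$.

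Let $g=\sum_iw_i\ell_i^4$, let $\mathcal B$ be a box containing the unit neighborhood of the level set of $G$, and let $\zeta$ be small. By rescaling, we obtain a rational polytope $\calP$ that projects onto $\mathcal B$ and an affine function $L$ with
\[
g(X)-\zeta\le\min\{L(X,Y):(X,Y)\in\calP\}\le g(X),\qquad X\in\mathcal B .
\]
Start at a rational point $(X^0,Y^0)\in\calP$ with $L\le g(X^0)$. Since $\calP$ is bounded, we may describe it by two-sided inequalities $|m_k|\le1$. By Proposition~\ref{prop:theta}, the function
\[
h=L+M\sum_k\theta_q(m_k)=L+2M\sum_k(|m_k|-1)_+^q
\]
is convex and equals $L$ on $\calP$.

We turn $h-\kappa\|X\|^2$ into a mixed sum $H$. Replace $L$ by $(|R+L|^q-R^q)/(qR^{q-1})$ and $-X_j^2$ by $\varphi_{p,R}(X_j)$. Both replacements are bounded below, and for large $R$ their errors near $\calP$ are negligible in $C^1$. Next choose $M$ large. If $q=3$, finally replace the term $-6m_k^2$ in $\theta_3(m_k)$ by $6\varphi_{p,r}(m_k)$, with $r$ large. By \eqref{eq:pbounds}, this changes $\theta_3(m_k)$ by at most $C|m_k|^3/r\le C(8+4\theta_3(m_k))/r$.

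On $\{H\le H(X^0,Y^0)+\zeta\}$ it follows that $M\sum_k\theta_q(m_k)\le B$, with $B$ independent of $M$. By Hoffman's error bound \cite{Hof}, this set is at negligible distance from $\calP$. There $H$ is regular, it differs from $h-\kappa\|X\|^2$ by a function negligible in $C^1$, and $h\ge g(X)-2\zeta$. In particular, $G(X)\le G(X^0)+4\zeta$.

If also $\dist(0,\partial H(X,Y))\le\zeta$, the subgradient inequality for $h$ yields
\[
g(X')\ge g(X)+2\kappa\langle X,X'-X\rangle-B\zeta,\qquad X'\in\mathcal B .
\]
Take $X'$ at distance $\sqrt\zeta$ from $X$ in the direction $-\nabla G(X)$. This gives $\|\nabla G(X)\|\le B\sqrt\zeta$. Here $B$ depends on $\zeta$ only through the diameter of $\calP$, which is polynomial in $\log(1/\zeta)$. So $H$ is an encoding for small $\zeta$.
\end{proof}

We can now state the main results for this range of $q$.

\begin{theorem}\label{thm:pls}
Let $p\in(0,1)$ and $q\in[1,2)\cup[3,\infty)$ be rational. Then $\STAT$ is PLS-complete and $\LOC$ is PLS-hard.
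\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:standard} to the encoding of Lemma~\ref{lem:encode}, with $\ve<1/2$. If $\hat\bfx$ solves either problem, the signs of the $u$-part of $\pi(\hat\bfx)$ form a locally optimal cut, by Lemma~\ref{lem:forest}(ii). Membership in PLS is Proposition~\ref{prop:member}.
\end{proof}

\begin{theorem}\label{thm:exp}
For $p,q$ as in Theorem~\ref{thm:pls}, there are $c>0$ and instances of arbitrarily large size $L$ on which every polygonal path in $\calL$ from $\bfx^{(0)}$ to a solution of $\STAT$ has at least $2^{L^c}$ segments. The algorithms {\rm ISSAPL} and {\rm InISSAPL} of \cite{LZW}, started at $\bfx^{(0)}$, need that many iterations for all admissible parameters.
\end{theorem}

\begin{proof}
Use the graphs of \cite{SY} in which $s^0$ is exponentially far from the local optimum of its tree. Along a path in $\calL$, the vector $u$ stays in $\calT$. By Lemma~\ref{lem:forest}(i), $\sgn u$ can change only across a forest edge. So it walks in the forest from $s^0$ to that local optimum. Since $\pi$ is affine, each segment accounts for at most $n$ steps of this walk. The first claim follows.

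Each iteration of the two algorithms uses a $\beta$-strongly convex majorant $\mathcal F$ of $\calE$ on the current support, with $\mathcal F(\bfx^{(k)})=\calE(\bfx^{(k)})$. At $\bfx^{(k+1)}$ the majorant has a subgradient of norm at most $\frac\beta2\|\bfx^{(k+1)}-\bfx^{(k)}\|$. Strong convexity gives $\mathcal F(\bfx^{(k+1)})\le\mathcal F(\bfx^{(k)})$. Hence the whole segment between the two iterates lies in $\calL$.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:standard}(i), no point of $\calL$ has a zero entry. The support stabilizes immediately on these instances, and all of the work comes afterwards.
\end{remark}

\section{Complexity analysis for $2<q<3$}\label{sec:window}

The preceding construction needs exponentially accurate cancellation along the forest, which Lemma~\ref{lem:powers} does not provide. We build a binary counter instead. Each digit is a register that is either near zero or stores a verified word. Registers of low weight tell a register of high weight how to leave zero.

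We reduce from the following problem. We are given Boolean circuits that declare certain words $(t,w)$ \emph{valid}, where $0\le t<2^n$ and $w$ is a bit string, and that compute a successor $S(t,w)$. A valid word $(0,w^0)$ is given, and no word with $t=2^n-1$ is valid. An \emph{end} is a valid $(t,w)$ for which $(t+1,S(t,w))$ is invalid. A \emph{collision} is a pair of distinct valid words with the same $t$. Finding an end is PLS-hard, and finding an end or a collision is UEOPL-hard (Proposition~\ref{prop:line}).

Similar verified lines and recursions appear in \cite{BPR,HMR}. Hiding a descent direction in a homogeneous function goes back to \cite{MK}, and simulating circuits with geometrically decreasing weights is due to Krentel \cite{Kre}; see also \cite{BR,FGHS2}.

\subsection{One register}

Let $a\in\{0,1\}^d$ list the binary digits $t_1,\dots,t_n$ of $t$ (most significant first), then $w$, and then the gate values of the validity circuit. For each $k\le n$, take a 3-CNF formula stating that the gate values are correct, the word is valid, $t_k=1$, and $t_j=0$ for $j>k$. Given bits $\beta_1,\dots,\beta_{k-1}$, we call $a$ \emph{admissible} if it satisfies this formula and $a_j=\beta_j$ for $j<k$.

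A register is a vector $Z=(Z_0,\dots,Z_d)=(\rho,u)\in\bbR^{1+d}$. Put $\ell_{i0}=u_i$, $\ell_{i1}=\rho-u_i$ and $v_a=(1,a)$. Then $\ell_{i\iota}(v_a)$ is $0$ if $a_i=\iota$ and $1$ otherwise. Represent the literal ``$a_i=\iota$'' by $\ell_{i\iota}$, and a clause by the product of its three forms, repeating literals if necessary. Let $P$ be the sum of these products and of all $\ell_{i0}^2\ell_{i1}$ and $\ell_{i0}\ell_{i1}^2$.

Let $\Lambda=1000$, $\kappa_0=3/b$ and $\kappa_1=\dots=\kappa_d=\kappa>0$. For weights $\lambda_j\ge1/2$ and a \emph{hint} $h\in\{0,1\}^d$, define
\begin{gather*}
F_k(Z)=\Lambda P+K\sum_{i,\iota}(\ell_{i\iota})_-^3-\rho^3+\sum_{j=0}^d\kappa_j|Z_j|^b,\\
F=F_k+\Lambda Q+\delta^2(\Lambda T-\rho),\qquad Q=\sum_{j<k}\lambda_j\ell_{j\beta_j}^2,\qquad T=\sum_{i=1}^d\ell_{ih_i}.
\end{gather*}
The register is \emph{empty} if $\|Z\|_\infty\le10^{-3}$. It is \emph{full} if $\|Z-v_a\|_\infty\le10^{-3}$ for an admissible $a$. It \emph{points to} $a$ if $\rho>0$ and $\|u-\rho a\|_\infty\le\rho/100$.

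\begin{lemma}\label{lem:register}
There are polynomially bounded $C_0$, $K$ and $1/\eta_1$ with the following property. Let $0<\delta,\kappa\le\eta\le\eta_1$, put $s=\|Z\|_\infty+\delta$, and suppose that
\begin{equation}\label{eq:reg}
|\partial_jF(Z)|\le\eta\big(s^2+\kappa_j|Z_j|^{b-1}\big),\qquad0\le j\le d .
\end{equation}
\begin{enumerate}
\item The register is empty or full.
\item If it is empty and $h$ is admissible, then it points to an admissible $a\ne h$. Moreover, $\rho\ge s/C_0$ and $D^2F(Z)[v_a]\le-2\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $C$ denotes polynomially bounded quantities independent of $K$ and $\eta$. We write $o(1)$ for quantities that fall below any prescribed inverse polynomial when $K$ and $1/\eta_1$ are suitable polynomials.

Testing \eqref{eq:reg} against $Z$ and using homogeneity gives
\begin{equation}\label{eq:euler}
3\Lambda P+3K\sum(\ell_{i\iota})_-^3+2\Lambda Q+\delta^2\Lambda T+(b-\eta)\sum\kappa_j|Z_j|^b\le3\rho^3+\delta^2\rho+\eta Cs^3 .
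\end{equation}
Hence $K(\ell_{i\iota})_-^3\le Cs^3$, that is, $\ell_{i\iota}\ge-o(s)$. Since $\ell_{i0}+\ell_{i1}=\rho$, we get $\rho\ge-o(s)$ and $\|Z\|_\infty\le|\rho|+o(s)$. As \eqref{eq:euler} also gives $|\rho|^b\le Cs^3$, we have $s\le C$. Thus $\nabla F(Z)=o(s^2)$, and the terms weighted by $\kappa$ can be absorbed in the errors.

Let $P^+$ and $T^+$ be obtained by replacing every form $\ell_{i\iota}$ by its positive part. With $\Gamma=3\rho^3+\delta^2\rho-3|\rho|^b$, inequality \eqref{eq:euler} implies
\begin{equation}\label{eq:radial}
3\Lambda P^++2\Lambda Q+\delta^2\Lambda T^+\le\Gamma+o(s^3).
\end{equation}

First suppose that $|\rho|\le\delta/C_1$, where $C_1$ is a sufficiently big polynomial. Then the register is empty. If $h$ is admissible, then $Q$ and $T$ are constant along $v_h$, and the terms weighted by $K$ do not increase. So $DF[v_h]\le C\|Z\|_\infty^2-\delta^2\le-\delta^2/2$, contradicting $\nabla F=o(s^2)$. Both claims hold in this case.

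From now on $|\rho|>\delta/C_1$. Then $\rho>0$ and $s\le C_0\rho$ for a polynomial $C_0$. By \eqref{eq:radial} we have $\rho\le2$ and $2\Lambda Q\le7\rho^2$. Hence
\begin{equation}\label{eq:prefix}
|\ell_{j\beta_j}|\le\rho/10,\qquad j<k .
\end{equation}
There are two cases.

(A) Suppose that $\Lambda P^+\le1.1\rho^3$. The products $\ell_{i0}^2\ell_{i1}$ and $\ell_{i0}\ell_{i1}^2$ show that one of $\ell_{i0},\ell_{i1}$ is at most $2.2\rho/\Lambda$. So the register points to some $a$. A violated clause would contribute at least $(0.99\rho)^3$ to $P^+$. Together with \eqref{eq:prefix}, this shows that $a$ is admissible.

(B) Suppose that $\Lambda P^+>1.1\rho^3$. Then \eqref{eq:radial} gives $\Lambda T^+\le\rho$ and $\rho\le3\delta$. So the register is empty and points to $h$.

Now let the register point to an admissible $a$, and differentiate along $v_a$. The function $Q$ and the terms weighted by $K$ are locally constant in this direction. Each product in $P$ has at least one constant factor, and each nonconstant factor is at least $0.99\rho$. Therefore
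\begin{equation}\label{eq:two}
\rho^mD^mP[v_a]\le2.1P^++o(\rho^3),\qquad m=1,2 .
\end{equation}
Since $DF[v_a]=o(\rho^2)$, we obtain
\begin{equation}\label{eq:ray}
\Gamma\le2.1\Lambda P^++\delta^2\Lambda\rho\|a-h\|_1+o(\rho^3).
\end{equation}
Fix a constant $\rho_0\le1/2000$ with $3(b-1)\rho_0^{b-3}\le1$. If $a=h$ or $\rho\ge\rho_0$, the middle term on the right is $o(\rho^3)$. Comparing \eqref{eq:radial} with \eqref{eq:ray} then gives $P^+=o(\rho^3)$ and $\Gamma=o(\rho^3)$. It follows that $\rho=1+o(1)$ and $u=a+o(1)$, so the register is full.

If $\rho\ge\rho_0$, we are in case (A), and the register is full. If $\rho<\rho_0$, it is empty. This proves (i). Under the assumptions of (ii), we have $\rho<\rho_0$, and the register cannot point to $h$. So case (A) holds with $a\ne h$, and \eqref{eq:two} gives
\[
D^2F[v_a]\le(2.31+o(1))\rho-6\rho+3(b-1)\rho^{b-2}\le-2\rho .\qedhere
\]
\end{proof}

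\subsection{Coupling the registers}

We use $n$ registers. Let $\beta_j=1$ if register $j$ is full and $\beta_j=0$ if it is empty. The \emph{current word} $(t,w)$ is the word in the last full register, or $(0,w^0)$ if there is none. The hint $h$ lists $(t+1,S(t,w))$ and its gate values.

These bits are computed by auxiliary variables, called gates. A gate $z$ has a target $g=z'z''$ or $g=1-z'z''$, where $z',z''$ are earlier variables. Its energy is
\[
z^2/2-zg+\kappa|z|^b .
\]
Let $\nu$ be the input size, which we may assume to be sufficiently big. Put $\zeta=25^{-\nu}/100$ and $\kappa=\zeta/100$. The gates are arranged as follows, and the stated accuracies hold whenever every gate has $|z-g|\le\zeta$.

\emph{Reading.} Each register coordinate feeds exactly one gate, which squares it. That gate again feeds exactly one gate, which squares it. For an empty or full register, the result is within $1/100$ of the correct bit.

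\emph{Logic.} A NAND consists of three gates with targets $z'z''$, $1-z_1^2$ and $z_2^2$, where $z_1,z_2$ are the first two gates. If its inputs are within $e\le1/100$ of bits, then all three gates are within $0.05$ of bits. The output error is at most $20e^2+10\zeta\le e/5+10\zeta$.

\emph{Output.} Each required bit passes through its own chain of $2\nu$ negations, followed by $\nu$ squaring gates. The negations reduce the error to $25^{-\nu}$, so the final error is at most $2^{-\nu}$.

We need outputs $z_{kj\iota}$ for the statements ``$\beta_j=\iota$'', one for each $k>j$, and outputs $z'_{i\iota}$ for ``$h_i=\iota$''. The energy of register $k$ is
\begin{equation}\label{eq:coupled}
F_k(Z)+\Lambda\sum_{j<k,\,\iota}z_{kj\iota}\ell_{j\iota}^2+\delta^2\Big(\Lambda\sum_{i,\iota}z'_{i\iota}\ell_{i\iota}-\rho\Big).
\end{equation}
List the registers and gates as blocks $X_1,\dots,X_N$. Registers appear in their natural order. Each gate follows its inputs, register $k$ follows the gates $z_{kj\iota}$, and the circuit for the hint comes last. Apart from the last term of \eqref{eq:coupled}, the energy $f_i$ of block $i$ then depends only on $X_1,\dots,X_i$. Put
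\[
G=\sum_{i=1}^N\tau^if_i,\qquad\delta=\tau^N,\qquad\ve=\delta^4/2,
\]
where $\tau$ is small. Since $\log(1/\delta)$ is polynomial in $\nu$, we have $2^{-2^{\nu-1}}\le\delta$.

Because $2t_-^3=|t|^3-t^3$, Lemma~\ref{lem:powers} applies to $G$. Fix a sufficiently small inverse polynomial $\eta\le\eta_1$, and let $H$ be the mixed sum obtained with $\eta_0=\eta/(100Kd)$.

\begin{lemma}\label{lem:network}
Let $H(X)\le H(0)+1$ and $\|\nabla H(X)\|\le\ve$. From any rational point within distance $\ve$ of $X$, one can compute an end or a collision in polynomial time. If $\nabla^2H(X)\succeq-\ve I$, the result is an end.
\end{lemma}

\begin{proof}
Let $\xi$ be a coordinate of block $i$, and let $\kappa_\xi$ be the coefficient of $|\xi|^b$ in $f_i$. By \eqref{eq:relative},
\begin{equation}\label{eq:block}
\tau^{-i}|\partial_\xi G|\le\delta^3+\eta_0\kappa_\xi|\xi|^{b-1}+\tfrac{\eta}{25}\|X_i\|_\infty^2,
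\end{equation}
and the last term is absent for gates. Below, $B$ is independent of $\tau$.

\emph{Step 1: all variables are bounded by $B$.} Let $i$ maximize $2^{-i}\|X_i\|_\infty$, and put $R=\|X_i\|_\infty$. Suppose that $R\ge1$, and apply \eqref{eq:block} to the largest coordinate of $X_i$. Its $b$th power contributes at least $\kappa R^{b-1}$ in modulus, after subtracting the error. Earlier blocks are bounded by $R$, and block $j>i$ is bounded by $2^{j-i}R$. For $\tau\le1/8$, we get
\[
\kappa R^{b-1}\le BR^2\sum_{j\ge i}(4\tau)^{j-i}+B\delta^2\tau^{-N}2^NR\le3BR^2 .
\]
Since $b>3$, this bounds $R$, and hence $\|X\|_\infty\le2^NR$.

\emph{Step 2: the gates.} After division by its own weight, the derivative at a gate receives at most $B\tau$ from the other blocks. The term from $\kappa|z|^b$, including its error, has the sign of $z$. Thus $|z|\le|g|+B\tau$. If $|g|\le1.2$, it follows that $|z-g|\le\zeta$.

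A sharper estimate holds for a gate $z$ with target $\xi^2$ that feeds only one squaring gate $\tilde z$. That gate contributes at most $2\tau|\tilde z||z|\le|z|/2$. Therefore
\begin{equation}\label{eq:mult}
|z|\le2\xi^2+2\delta^3 .
\end{equation}

\emph{Step 3: the effect of the gates on a register.} Let $Z$ be register $k$, and let $s=\|Z\|_\infty+\delta$. All derivatives in this step are divided by the weight of $Z$. By \eqref{eq:mult}, the reading gates add at most $B\tau s^2$ to the gradient in $Z$, and at most $B\tau s$ to the Hessian in $Z$.

Assume that all earlier registers are empty or full. The outputs $z_{kj\iota}$ are then accurate. Those with value near $1$ serve as the weights $\lambda_j$. For the others, iterate \eqref{eq:mult} along the squaring chain. The last gate but one is at most $\max\{2^{-2^{\nu-1}},16\delta^3\}\le\delta$ in modulus. The last gate feeds only \eqref{eq:coupled}, so
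\[
|z_{kj\iota}|\le2\delta^2+4\tau\Lambda s^2\le B\tau s .
\]
These outputs also add at most $B\tau s^2$ to the gradient and $B\tau s$ to the Hessian.

\emph{Step 4: every register is empty or full.} We argue by induction on $k$. If $Z$ is not empty, then $s\ge10^{-3}$. Replacing the last term of \eqref{eq:coupled} by that of $F$, for an arbitrary hint, changes the gradient by at most $B\delta^2\le\eta s^2/10$. Step 3 and \eqref{eq:block} thus give \eqref{eq:reg}. By Lemma~\ref{lem:register}(i), the register is full.

\emph{Step 5: decoding.} All circuits now compute correctly, and the current word $(t,w)$ is found by rounding. It is valid, and the digits of $t$ are $\beta_1,\dots,\beta_n$. Since $t\ne2^n-1$, there is a last empty register $k$. The digits of $t+1$ are $\beta_1,\dots,\beta_{k-1},1,0,\dots,0$.

Suppose that $(t,w)$ is not an end. Then $h$ is admissible for register $k$. The errors in the outputs $z'_{i\iota}$ change its partial derivatives by at most $2d\Lambda2^{-\nu}\delta^2\le\eta s^2/10$. So \eqref{eq:reg} holds with this hint. By Lemma~\ref{lem:register}(ii), the register points to an admissible $a\ne h$, and $\rho\ge\delta/C_0$. We can therefore recover $a$ by rounding $u/\rho$, even with errors of size $\ve$. Gate values are determined by the word, so $a$ and $h$ give a collision.

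In this case, Step 3 and \eqref{eq:relative} bound the second derivative of $H$ along $v_a$, divided by the weight of the register, by
\[
-2\rho+\eta\,\mathrm{poly}(d)\,s\le-\rho .
\]
Hence $D^2H[v_a]\le-\delta^2/C_0<-\ve\|v_a\|^2$, which proves the last claim.
\end{proof}

\begin{theorem}\label{thm:window}
Let $p\in(0,1)$ and $q\in(2,3)$ be rational. Then $\STAT$ is UEOPL-hard and belongs to PLS, and $\LOC$ is PLS-hard.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:standard} to $H$ with $X^0=0$. By Lemma~\ref{lem:network}, a solution of $\STAT$ gives an end or a collision, and a solution of $\LOC$ gives an end. Propositions~\ref{prop:member} and~\ref{prop:line} complete the proof.
\end{proof}

\section{Conclusions}\label{sec:con}

For all rational $0<p<1\le q$ with $q\ne2$, and with binary data and tolerance, it is PLS-hard to approximate a local minimizer of the $\ell_p$-$\ell_q$ objective below a given starting value. Outside the interval $2<q<3$, the same is true of stationary points. There the guarantee of the support shrinking algorithm is PLS-complete, and the algorithm can need $2^{L^c}$ iterations.

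We have not determined the exact complexity of stationarity for $2<q<3$, which lies between UEOPL and PLS. Our constructions vanish at $q=2$, and we make no claim about that case.

\section{Appendix}

\begin{proposition}\label{prop:member}
$\STAT$ belongs to PLS for all rational $0<p<1\le q$.
\end{proposition}

\begin{proof}
The set $\calL$ lies in a box of radius $B$. Let $\Lambda\ge1$ be a Lipschitz constant of the fidelity term, for the $\ell_1$ norm, on the unit neighborhood of this box. Choose a small $a$ with $t^p\ge2\Lambda t$ on $[0,a]$. Then choose a small $r\le\min\{a/2,\ve\}$, and a grid of small mesh $h$ that contains $0$ and $\bfx^{(0)}$.

Let $\bfx\in\calL$ be a grid point. If $0<|x_j|\le a$ for some $j$, set that entry to zero. This lowers $\calE$ by at least $h$. Otherwise, linearize the penalty on the support of $\bfx$, as in \cite{LZW}. On the ball of radius $r$ around $\bfx$ within that support, we get a convex majorant with error at most $\ve r/8$. Minimize it to accuracy $\ve r/8$ by the ellipsoid method. If the computed decrease is at least $\ve r/4$, round the new point to the grid. This again lowers $\calE$ by at least $h$.

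If neither step applies, then $\calE\ge\calE(\bfx)-\ve r/2$ on the whole ball of radius $r$. Indeed, zeroing entries outside the support does not increase $\calE$ there. A minimizer of $\calE+\ve\|\cdot-\bfx\|$ over this ball is therefore an interior point. It lies in $\calL$ and has a subgradient of $\calE$ of norm at most $\ve$. So $\bfx$ solves $\STAT$.

As the cost, use $\calE$ computed to within $h/8$. As feasible points, use $\bfx^{(0)}$ and the grid points whose cost is at least $h/4$ below that of $\bfx^{(0)}$. These points lie in $\calL$, and the steps above lower the cost and preserve feasibility.
\end{proof}

The class UEOPL \cite{FGMS} consists of the problems that reduce to the following one. We are given circuits $\mathsf S,\mathsf P$ on bit strings and a nonnegative integer potential $\mathsf V$, with $\mathsf P(0)=0\ne\mathsf S(0)$ and $\mathsf V(0)=0$. A solution is one of the following:
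\begin{enumerate}
\item $w$ with $\mathsf P(\mathsf S(w))\ne w$;
\item $w\ne\mathsf S(w)$ with $\mathsf P(\mathsf S(w))=w$ and $\mathsf V(\mathsf S(w))\le\mathsf V(w)$;
\item $w\ne0$ with $\mathsf S(\mathsf P(w))\ne w$;
\item distinct $w,w'$, not fixed by $\mathsf S$, with $\mathsf V(w)=\mathsf V(w')$ or $\mathsf V(w)<\mathsf V(w')<\mathsf V(\mathsf S(w))$.
\end{enumerate}

\begin{proposition}\label{prop:line}
In the problem of Section~\ref{sec:window}, finding an end is PLS-hard, and finding an end or a collision is UEOPL-hard.
\end{proposition}

\begin{proof}
In both reductions, take $2^n-1$ larger than every cut value or potential. For the first claim, call $(t,w)$ valid if the cut $w$ has value at least $t$. Let $S$ make an improving move whenever one exists. An end is then a locally optimal cut.

For the second claim, call $(t,w)$ valid if $\mathsf S(w)\ne w$ and either $t=\mathsf V(w)$ or $\mathsf V(w)<t<\mathsf V(\mathsf S(w))$. A collision gives a solution of type (iv). Put $S(t,w)=w$ if $t+1<\mathsf V(\mathsf S(w))$, and $S(t,w)=\mathsf S(w)$ otherwise. At an end the second alternative holds. If $w$ is not of type (i) or (ii), then $\mathsf V(\mathsf S(w))=t+1$. Since $(t+1,\mathsf S(w))$ is invalid, $\mathsf S(w)$ is fixed by $\mathsf S$. Its predecessor is $w\ne\mathsf S(w)$, so it is a solution of type (i).
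\end{proof}

\end{document}
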